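# The Exact Price of Bias in Submodular Maximization with Unbounded Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recommendation systems often choose $k$ items to maximize a sum of concave functions of item scores, and these scores may be biased against some groups. In the model of Mehrotra and Vishnoi, items are assigned to groups at random. One group, holding a $\gamma$ fraction of the items, is scored correctly, and the scores of every other group pass through an unknown increasing function. They recover almost all of the optimal utility when each item lies in a single category and $k$ is large compared with the range of the utilities.

We determine exactly how much can be recovered, for large $k$, when the range is unrestricted. With disjoint categories, the optimal fraction is $3/4$ with high probability and $1-(1-\gamma)/(1+\sqrt{1-\gamma})^2$ in expectation. With overlapping categories, that is, with no assumption on the utilities at all, the high-probability answer is $\min\{3/4,\,1-(2-\gamma)^2/8\}$. We find the answer in expectation as well. All four constants are attained by a deterministic algorithm, and the matching impossibility results hold for algorithms with unlimited computation.

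## 1 Introduction

A playlist, a news feed, or a page of search results gains less from its tenth item on a topic than from its first. A common way to model this is to give each of $n$ items a utility $W_{ij}\ge 0$ for each of $m$ attributes, and to choose a set $S$ of at most $k$ items maximizing

$$F(S)=\sum_{j=1}^m g_j\Big(\sum_{i\in S}W_{ij}\Big),$$

where the $g_j$ are concave and nondecreasing. Write $\mathrm{OPT}$ for the maximum.

**A model of bias.** A platform sees only estimates of $W$, and these can be skewed against socially salient groups. Mehrotra and Vishnoi [11] let $W$ be arbitrary and partition the items uniformly at random into groups $G_1,\dots,G_p$ of given sizes. For $i\in G_\ell$, the platform observes $\widehat W_{ij}=\phi_\ell(W_{ij})$, where $\phi_\ell$ is increasing and unknown. Their algorithm uses a *reference group* $G_1$, for which $\phi_1$ is the identity. Let $\gamma=|G_1|/n$.

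**Related work.** Theorem 4.3 of [11] obtains $(1-\varepsilon)\mathrm{OPT}$ with probability $1-\varepsilon$ under two hypotheses:

1. The categories $C_j=\{i:W_{ij}>0\}$ are disjoint.
2. The nonzero utilities lie between $\tau$ and $1/\tau$, and $k$ exceeds a threshold that grows like $\tau^{-4}$.

The second hypothesis enters through a concentration inequality and may look like an artifact of the proof. With one attribute it is unnecessary, since taking the best items of each group works for any utilities. It is also restrictive. Popularity is heavy-tailed, and the simulations in [11] themselves draw utilities from power laws.

> *What fraction of the optimal utility can be recovered when nothing is assumed about the range of the utilities?*

**Our contributions.** We answer this question exactly, with and without the first hypothesis. The table gives the largest fraction of $\mathrm{OPT}$ that can be guaranteed for every $m$, up to an arbitrarily small error, once $k$ is large. The threshold on $k$ depends neither on $W$ nor on $n$.

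| Categories | With high probability: $\rho_{\rm pr}$ | In expectation: $\rho_{\rm ex}$ |
|---|---|---|
| Disjoint | $\dfrac34$ | $1-\dfrac{1-\gamma}{(1+\sqrt{1-\gamma})^2}$ |
| General | $\min\Big\{\dfrac34,\ 1-\dfrac{(2-\gamma)^2}{8}\Big\}$ | $\min\Big\{1-\dfrac{1-\gamma}{(1+\sqrt{1-\gamma})^2},\ \dfrac{1+\gamma}2\Big\}$ |

Theorem 4.1 shows that no algorithm exceeds these fractions, and Theorem 4.2 gives an algorithm that attains them. We note three consequences.

- The dependence on $\tau$ in [11] is necessary. Without it, the high-probability guarantee falls to exactly $3/4$, even if 99% of the items are scored correctly.
- More than half of $\mathrm{OPT}$ can be recovered for every $W$ and every $\gamma>0$. Ignoring the biased groups guarantees only a $\gamma$ fraction in expectation, and nothing with high probability.
- Overlap between categories causes no further worst-case loss exactly when $\gamma\ge 2-\sqrt2$ (with high probability) or $\gamma\ge2\sqrt2-2$ (in expectation).

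## 2 Other related work

**Selection under bias.** Kleinberg and Raghavan [9] introduced the multiplicative form of this bias model. It has since been studied for rankings [3], intersecting groups [10], and assignments to several institutions [2], all with additive objectives. To our knowledge, [11] has the best previous guarantee for the present model. Our algorithm uses only rankings outside $G_1$, so the constants above are also related to distortion in social choice [12].

**Addition-robust submodular maximization.** The closest technical precedent is due to Dütting et al. [4]. Motivated by online algorithms with bounded recourse, they seek a set that stays good after unknown elements are added. They prove tight ratios of $2/3$ for monotone submodular functions and $3/4$ for coverage functions, using a randomized minimax algorithm that does not run in polynomial time. Fu, Zhang, and Tao [6] obtain the optimal efficient ratios, $2-\sqrt2$ and $1-1/e$. Balkanski et al. [1] treat the case in which the additions are known in advance.

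In our problem, outstanding items from biased groups act as the unknown additions, and our $3/4$ arises for the same reason as that of [4]. Our hard instances adapt their "perfect alignment" example. Our potential follows the idea of non-oblivious objectives [5], which [13, 6] implement by averaging over scales. Two features of our problem do not appear in these works: a random part of the addition is revealed, and the utilities of the remaining items are themselves partly unknown. These features produce the other three constants.

## 3 Model

For $x\in\mathbb R^m_{\ge0}$ let $g(x)=\sum_jg_j(x_j)$, where each $g_j:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is continuous, concave, and nondecreasing. Let $W(S)$ be the sum of the rows of $W$ indexed by $S$, so that $F(S)=g(W(S))$. Inequalities between vectors are coordinatewise. We often use that $g(cx)\ge c\,g(x)$ for $c\in[0,1]$.

**Definition 3.1 (Instances).** An instance consists of $k\le n$, the functions $g_j$, a matrix $W\in\mathbb R^{n\times m}_{\ge0}$, group sizes $\gamma_1n,\dots,\gamma_pn$, and strictly increasing functions $\phi_1,\dots,\phi_p$, with $\phi_1$ the identity. The groups are drawn after the instance is fixed. An algorithm receives $k$, the groups, the categories, $\widehat W$, and evaluation oracles for the $g_j$. It outputs a set $S$ with $|S|\le k$.

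We put $\gamma=\gamma_1\in(0,1)$ and $\delta=1-\gamma$. In the *disjoint setting*, each row of $W$ has at most one nonzero entry. In the *general setting*, $W$ is arbitrary.

**Definition 3.2 (Yield and optimal ratios).** The *yield function* is $f(r)=r$ in the disjoint setting and $f(r)=\min\{r,(\gamma+r)/2\}$ in the general setting. Define

$$1-\rho_{\rm pr}=\max_{0\le r\le1}\ r(1-f(r)),\qquad 1-\rho_{\rm ex}=\max_{0\le r\le1}\ \frac{\delta\, r(1-f(r))}{1-\gamma r}.\tag{1}$$

These are the constants in the table. For $\rho_{\rm pr}$, the maxima of $r(1-r)$ and $r(2-\gamma-r)/2$ are $1/4$ and $(2-\gamma)^2/8$. For $\rho_{\rm ex}$, use

$$\frac{1-\gamma r}{r(1-r)}=\frac{\delta}{1-r}+\frac1r\ge(1+\sqrt\delta)^2,\qquad \frac{r(2-\gamma-r)}{1-\gamma r}=1-\frac{(1-r)^2}{1-\gamma r}\le1.$$

Equality holds at $r=1/(1+\sqrt\delta)$ and at $r=1$, respectively.

## 4 Theoretical results

### 4.1 Unbounded utilities force a constant loss

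**Theorem 4.1 (No algorithm exceeds $\rho_{\rm pr}$ or $\rho_{\rm ex}$).** *Fix either setting, rational $\gamma_1,\dots,\gamma_p$, and $\varepsilon\in(0,1)$. There are $m=O(\varepsilon^{-2})$ and $c>0$ such that, for every sufficiently large $k$ and every randomized algorithm:*

1. *on some instance, $\Pr[F(S)\le(\rho_{\rm pr}+\varepsilon)\mathrm{OPT}]\ge c$;*
2. *on some instance, $\mathbb E[F(S)]<(\rho_{\rm ex}+\varepsilon)\mathrm{OPT}$.*

*These instances have $m$ attributes, $n=O(k^3)$ items, and $\phi_2=\dots=\phi_p$.*

### 4.2 An algorithm that attains the optimal ratios

The algorithm has two modes. The *probability mode* sets $A=B=1-\rho_{\rm pr}$. The *expectation mode* sets $A=1-\rho_{\rm ex}$ and $B=A/\delta$. In both modes $A\le1/2$ and $B\le1$, and (1) gives

$$r(1-f(r))\le Ar+B(1-r)\qquad(0\le r\le1).\tag{2}$$

Define

$$\psi(r)=\frac{(1-A-f(r))_+}{1-r}\quad(0\le r<1),\qquad \psi(r)=0\quad(r\ge1).$$

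By (2), $f(1)\ge1-A$. The numerator is therefore convex and vanishes at $1$, so $\psi$ is nonincreasing. Let $\mu$ be the measure on $(0,1]$ with $\mu(\{\theta:\theta>r\})=\psi(r)$. Its total mass is $1-A$.

Given an accuracy $\varepsilon\le1/10$, set

$$T=\Big\lfloor\frac{\varepsilon k}m\Big\rfloor,\quad t=\Big\lfloor\frac{\gamma T}2\Big\rfloor,\quad L=\Big\lceil\frac{8m}{\varepsilon^2\gamma}\Big\rceil,\quad\Delta=k^{2/3},\quad D=\frac{8mp\Delta}\gamma.$$

The set of *types* is $\mathcal T=\{0,\dots,L\}^m$. In the disjoint setting we keep only the vectors with at most one nonzero entry. Let $Q=|\mathcal T|$. Ties between items are always broken by index.

---

**Algorithm 1**

*Part 1: Take the outstanding items.*

1. For each $j$ and $\ell$, put into $H$ the $\lceil\gamma_\ell T+\Delta\rceil$ items of $G_\ell$ with the largest $\widehat W_{ij}$, or all of $G_\ell$ if it is smaller. Let $v=W(H\cap G_1)$.
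2. Let $b_j$ be the $t$-th largest value of $W_{ij}$ in $G_1$. The type $\lambda_i$ of item $i$ has coordinates $\lambda_{ij}=\lfloor LW_{ij}/b_j\rfloor$, taken to be $0$ if $b_j=0$. Types are visible in $G_1$.
3. For $a\in\mathcal T$, let $w^a=(a_jb_j/L)_{j\le m}$. Let $n_a$ be the number of items of type $a$ in $G_1\setminus H$, and let $N_a=n_a/\gamma$.

*Part 2: Divide the remaining budget among the types.*

4. Let $P=\{z\in[0,1]^{\mathcal T}:\sum_aN_az_a\le k-|H|\}$. With $y(z)=\sum_aN_az_aw^a$ and $z^\theta_a=\min\{1,z_a/\theta\}$, define the concave potential
$$\Phi(z)=\int\theta\,g\big(v+y(z^\theta)\big)\,d\mu(\theta).$$
5. Find $z\in P$ with $\Phi(z)\ge(1-\varepsilon/L)\max_P\Phi$.

*Part 3: Select the items.*

6. Return the set $\mathrm{Select}(z)\supseteq H$ constructed in Section 5.2.3.

---

**Theorem 4.2 (Guarantee of Algorithm 1).** *For every $\varepsilon\in(0,1)$ there is $k_0=k_0(\varepsilon,\gamma,m,p)$ with the following property. On every instance with $k\ge k_0$, Algorithm 1 with accuracy $\varepsilon/11$ satisfies:*

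1. *$\Pr[F(S)\ge(\rho_{\rm pr}-\varepsilon)\mathrm{OPT}]\ge1-\varepsilon$ in the probability mode;*
2. *$\mathbb E[F(S)]\ge(\rho_{\rm ex}-\varepsilon)\mathrm{OPT}$ in the expectation mode.*

*In the disjoint setting, $k_0=\mathrm{poly}(m,p,1/\gamma,1/\varepsilon)$ and the running time is polynomial. In the general setting, $k_0=\mathrm{poly}(p)\cdot(2m/(\varepsilon\gamma))^{O(m)}$ and the running time is $n^{O(m)}$.*

Outside $G_1$, the algorithm compares scores only within one group and one attribute. The theorem therefore also holds when the bias function depends on the attribute. In the disjoint setting, the output can be made proportionally representative up to $o(k)$ items (Remark 5.6).

### 4.3 Proof overviews

**Why the range matters.** Consider two categories with $g_1=g_2=\min\{1,\cdot\}$, each containing many items of utility about $1/k$. One category also contains a *heavy* item of utility $1$, so $\mathrm{OPT}\approx2$. The heavy item is easy to select, because it ranks first in its group. If that group is biased, however, the algorithm cannot tell which category the item has already saturated. Splitting the budget evenly gives about $3/2$.

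Optimizing an estimate of $F$ built from $G_1$, as in [11], can do worse. If the saturated category has a slightly larger weight, almost the whole budget goes to it, and the ratio is about $1/2$.

**Hedging.** The utility $W(H)$ of the outstanding items is an unknown vector dominating $v$. Lemma 5.2 shows that maximizing $\Phi$ protects against all such vectors at once. The loss is at most $B$ times the value of the unseen part of $W(H)$, plus $A$ times the value that an optimal solution adds to $H$. On average, at most a $\delta$ fraction of the value of $H$ is unseen. This is why the expectation mode can afford $B=A/\delta$.

**Identifying or splitting a type.** The remaining items fall into a bounded number of types, and Lemma 5.4 gives a dichotomy for each. Either almost all items of the type can be identified inside the biased groups, or the type can be imitated by *two* reference items drawn from plentiful supplies.

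In the second case, a budget of $rN_a$ first buys up to $\gamma N_a$ reference items of type $a$, and then buys imitations at twice the price. This yields the utility of $\min\{r,(\gamma+r)/2\}N_a$ items, which explains $f$.

## 5 Proofs

### 5.1 Proof of Theorem 4.1

We use the following result to make the numerical values of biased scores uninformative.

**Lemma 5.1 (Gravin, Sun, and Tang [7, Lemma 2.4]).** *For every $d$ and $\xi>0$ there is a random sequence of positive integers $e_1<\dots<e_d$ such that, for all $I,J\subseteq[d]$ of equal size, the laws of $(e_i)_{i\in I}$ and $(e_i)_{i\in J}$ are within total variation distance $\xi$.*

**The instances.** Let $M=\lceil9/\varepsilon^2\rceil$, and let $r,\kappa\in(0,1]$ be constants chosen later. Put

$$q=\frac{1-r}{1-\gamma r},\qquad K=\frac k{\kappa M},\qquad\text{so that}\qquad r=\frac{1-q}{1-q\gamma}.$$

Asymptotic notation refers to $k\to\infty$.

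There are $M$ blocks. Each has two attributes of its own, $\lceil\sqrt k\rceil$ *probes*, and $N=k^3+O(1)$ *ordinary items*. We choose $N$ so that all group sizes are integers. Every item draws an independent uniform $X_i\in[0,1]$. Its utilities outside its block are zero, and inside its block they are

$$\begin{aligned}
\text{ordinary item:}&\quad\Big(\mathbf 1[X_i\ge\tfrac12]+\tfrac{1+X_i}k,\ \ \mathbf 1[X_i\le\tfrac12+\tfrac KN]+\tfrac{2-X_i}k\Big),\\
\text{probe:}&\quad(2+X_i,\ 2+X_i).
\end{aligned}$$

An ordinary item is *special* if both indicators equal $1$. Each block is independently *loaded* with probability $q$. In a loaded block, one uniformly random probe becomes *heavy*, and its utilities are replaced by $(K,K)$. In the disjoint setting we delete the second attribute of every block. Let $g_j(x)=\frac1m\min\{1,x/K\}$, so that $F\le1$.

To define the bias, multiply column $j$ by $(2kK)^j$ and rescale the argument of $g_j$ to match. This leaves $F$ unchanged and puts the positive entries of different columns in disjoint intervals. Almost surely, the $d\in\{n,2n\}$ positive entries are distinct. Draw $e_1<\dots<e_d$ independently from Lemma 5.1 with $\xi=1/k$. Let $\phi_2=\dots=\phi_p$ be a strictly increasing function that fixes $0$ and sends the $i$-th smallest positive entry to $e_i$. The resulting instance is independent of the groups.

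**What the algorithm sees.** Let the *view* $\mathcal V$ consist of the groups, the utilities of $G_1$, and the order of the other items in each column. Given $W$ and the groups, the positive biased scores are $(e_i)_{i\in I}$ for a fixed set $I$ of size $\delta d$. They are arranged in an order that $\mathcal V$ determines.

Replacing these scores by $e_1,\dots,e_{\delta d}$ changes the conditional law of the output by at most $1/k$. At a cost of $o(1)$ in the expectations below, we may thus assume that $S$ depends only on $\mathcal V$ and on independent coins.

Call a block *open* if it has no heavy item in $G_1$, and let $\omega$ be the fraction of open blocks. With probability $1-o(1)$ the view is *typical*: in each block, $G_1$ contains a $\gamma+o(1)$ fraction of the probes and at most $(\gamma+o(1))K$ special items.

Given the view, the blocks are independent, and within each block the probes are independent of the ordinary items. For a typical view, two further facts hold.

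- *An open block is unloaded with probability $r+o(1)$.* Whether the block is unloaded or has its heavy item outside $G_1$, the reference probes have the same law, and the order of the other probes is uniform and independent of them. Bayes' rule then gives $(1-q)/(1-q\gamma)+o(1)$.
- *An ordinary item outside $G_1$ is special with probability $o(1)$.* Its $X_i$ is an order statistic of $N'\le N$ uniform variables. The density of $X_i$ at $x\in[\frac12,\frac34]$ is $N'$ times a point probability of $\mathrm{Bin}(N'-1,x)$, and so is $O(\sqrt N)$. The probability is therefore $O(K/\sqrt N)=o(1)$.

**The utility of the algorithm.** In the disjoint setting, let $Y_\beta$ be the number of selected ordinary items in block $\beta$. In the general setting, let $Y_\beta$ count these items with weight $1$ if they are special and $1/2$ otherwise.

Every block contributes at most $1/M$ to $F(S)$. An unloaded block contributes at most $Y_\beta/(KM)+o(1)$, because its probes and the perturbations add only $O(\sqrt k)$ to each unscaled column sum.

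Fix a typical view and the coins. Then $Y_\beta$ is independent of whether block $\beta$ is loaded. The sum of $\mathbb E[Y_\beta]$ over the open blocks is at most $k$. In the general setting it is also at most $\frac12(k+\gamma K\omega M)+o(k)$. Hence

$$\mathbb E[F(S)\mid\mathcal V]\le1-r\omega+r\cdot\omega f(\kappa/\omega)+o(1).\tag{3}$$

Here $\omega f(\kappa/\omega)$ equals $\kappa$ or $\min\{\kappa,(\kappa+\gamma\omega)/2\}$, according to the setting. We use these expressions at $\omega=0$ too. Both are concave in $\omega$.

**The optimal utility.** Let $\alpha$ be the fraction of loaded blocks. With probability $1-o(1)$, each block has $(1-o(1))K$ special items or more. Take all heavy items, and spend the rest of the budget on special items of unloaded blocks, at most $K$ per block. This gives

$$\mathrm{OPT}\ge\min\{1,\alpha+\kappa\}-o(1).\tag{4}$$

**Proof of part 1.** Let $r$ attain the first maximum in (1), and let $\kappa=r$. The event $\mathcal O$ that all blocks are open has probability at least $\delta^M-o(1)$. By (3) with $\omega=1$,

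$$\mathbb E[F(S)\mid\mathcal O]\le\rho_{\rm pr}+o(1).$$

Given a typical view in $\mathcal O$, the blocks are loaded independently with probability $1-r+o(1)$. The standard deviation of $\alpha$ is at most $1/(2\sqrt M)$, so (4) gives $\mathbb E[\mathrm{OPT}\mid\mathcal O]\ge1-1/(2\sqrt M)-o(1)$.

For large $k$, the variable $(\rho_{\rm pr}+\varepsilon)\mathrm{OPT}-F(S)$ thus has conditional mean at least $\varepsilon/2$. It never exceeds $2$, so it is positive with conditional probability at least $\varepsilon/4$. Averaging over the instances proves part 1 with $c=\varepsilon\delta^M/8$.

**Proof of part 2.** Let $r$ attain the second maximum in (1), and let $\kappa=1-q=\delta r/(1-\gamma r)$. Then $\mathbb E[\omega]=1-q\gamma=\kappa/r$. By (3) and Jensen's inequality,

$$\mathbb E[F(S)]\le1-\kappa(1-f(r))+o(1)=\rho_{\rm ex}+o(1).$$

By (4), $\mathbb E[\mathrm{OPT}]\ge1-1/(2\sqrt M)-o(1)$. So $(\rho_{\rm ex}+\varepsilon)\mathrm{OPT}-F(S)$ has positive mean for large $k$, and the same is true on some fixed instance. ∎

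### 5.2 Proof of Theorem 4.2

In this section $\varepsilon\le1/10$ is the accuracy given to the algorithm, and we prove the theorem with $11\varepsilon$ in place of $\varepsilon$. Choose $k_0$ so that every $k\ge k_0$ satisfies

$$\frac kL\le\varepsilon t,\qquad 7pQ^2D\le\varepsilon t,\qquad 2p\,(m+1+3QT^m)\,e^{-\frac23\gamma k^{1/3}}\le\varepsilon.\tag{5}$$

Since $t\ge\varepsilon\gamma k/(8m)$ once $t\ge1$, a polynomial in $m,p,Q,1/\gamma,1/\varepsilon$ suffices. We have $Q=mL+1$ in the disjoint setting and $Q=(L+1)^m$ in the general setting. This gives the stated bounds on $k_0$.

Besides $y(z)$, we use the vector

$$x(z)=\sum_aN_af(z_a)\,w^a.$$

#### 5.2.1 The potential hedges against unseen utility

**Lemma 5.2.** *Let $z,s\in[0,1]^{\mathcal T}$, $\eta\in(0,1)$, and $\zeta=z+\eta(s-z)$. For every $h\ge v$,*

$$g(h+x(\zeta))+\frac{1-\eta}\eta\big(\Phi(\zeta)-\Phi(z)\big)\ \ge\ (1-A)\,g(h+y(s))+(A-B)\,g(h)+B\,g(v).$$

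*Proof.* *Step 1: Reduction to one capped attribute.* The inequality is linear in $g$, and it is unchanged when a constant is added to $g$. On a bounded interval, $g_j(v_j+\cdot)-g_j(v_j)$ is a uniform limit of nonnegative combinations of functions $\min\{c,\cdot\}$, by piecewise linear interpolation. After rescaling, it suffices to treat one attribute with $v=0$ and $g=\min\{1,\cdot\}$.

Write $c_a=N_aw^a\ge0$. Then

$$\Phi(z)=\int\min\Big\{\theta,\ \sum_ac_a\min\{\theta,z_a\}\Big\}\,d\mu(\theta).$$

*Step 2: A supergradient at $\zeta$.* The function $\sigma(\theta)=\sum_ac_a\min\{1,\zeta_a/\theta\}$ is continuous and nonincreasing on $(0,\infty)$, and it tends to $0$. Let $\bar\theta$ be the largest $\theta$ with $\sigma(\theta)\ge1$, or $0$ if there is none. Let $r_a=\max\{\zeta_a,\bar\theta\}$.

For $\theta\le\bar\theta$, the integrand of $\Phi$ attains its maximum value $\theta$ at $\zeta$, so $0$ is a supergradient there. For $\theta>\bar\theta$, the sum attains the minimum, so $(c_a\mathbf 1[\zeta_a<\theta])_a$ is a supergradient. Integrating shows that $(c_a\psi(r_a))_a$ is a supergradient of $\Phi$ at $\zeta$.

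Since $\frac{1-\eta}\eta(\zeta-z)=s-\zeta$, it now suffices to prove the following for all $\zeta,s\in[0,1]^{\mathcal T}$ and $h\ge0$:

$$\min\{1,h+x(\zeta)\}+\sum_ac_a\psi(r_a)(s_a-\zeta_a)\ge(1-A)\min\{1,h+y(s)\}+(A-B)\min\{1,h\}.\tag{6}$$

Replace $h$ by $\min\{1,h\}$. If $h+y(s)>1$, scale $s$ down until $h+y(s)=1$. These changes preserve the right side and do not increase the left side. We may therefore assume $h+y(s)\le1$, and then the right side equals $(1-A)y(s)+(1-B)h$.

*Step 3: Rewriting the sums as integrals.* Let $\nu$ put mass $c_a$ at the point $\zeta_a$ for each $a$ with $\zeta_a>\bar\theta$. Let it also put mass $\nu_0=1-\sum_{a:\zeta_a>\bar\theta}c_a$ at $\bar\theta$. Then

$$\nu_0\ge0\qquad\text{and}\qquad\nu_0\bar\theta=\sum_{a:\zeta_a\le\bar\theta}c_a\zeta_a.$$

This follows from $\sigma(\bar\theta)=1$ if $\bar\theta>0$, and from $\sigma<1$ if $\bar\theta=0$. So $\nu$ is a probability measure on $[\bar\theta,\infty)$, and

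$$\sum_ac_a\psi(r_a)\zeta_a=\int r\psi(r)\,d\nu(r),\qquad x(\zeta)\ge\int f\,d\nu.$$

The inequality uses that $f$ is concave and $f(0)=0$.

Next write $\nu=\nu_1+\nu_2+\nu_3$ as a sum of nonnegative measures, where $\nu_1$ has mass $y(s)$ and $\nu_2$ has mass $h$. To form $\nu_1$, first take mass $c_as_a$ at $\zeta_a$ for each $a$ with $\zeta_a>\bar\theta$, and then take the rest arbitrarily from what remains of $\nu$. Since $\psi\le\psi(\bar\theta)$ on the support of $\nu$,

$$\sum_ac_a\psi(r_a)s_a\ge\int\psi\,d\nu_1.$$

Let $\bar f=\min\{1,f\}$. The quantity $h+\int\bar f\,d(\nu_1+\nu_3)$ is at most $1$ and at most $h+x(\zeta)$. The left side of (6) is therefore at least

$$\int\big(\bar f(r)+(1-r)\psi(r)\big)\,d\nu_1+\int\big(1-r\psi(r)\big)\,d\nu_2+\int\big(\bar f(r)-r\psi(r)\big)\,d\nu_3.$$

*Step 4: Pointwise bounds.*

- The first integrand is at least $1-A$. For $r<1$ this is the definition of $\psi$, and for $r\ge1$ it follows from $f(1)\ge1-A$.
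- The second integrand is at least $1-B$, by (2).
- The third integrand is nonnegative, since $r\psi(r)\le r(1-A)\le rf(1)\le f(r)$ for $r<1$, and $\psi(r)=0$ for $r\ge1$.

The total is at least $(1-A)y(s)+(1-B)h$, which proves (6). ∎

#### 5.2.2 The reference group is an accurate sample

Fix an optimal set $S^*$ before the groups are drawn. Let $H_j^*$ consist of the $T$ items of $[n]$ with the largest $W_{ij}$, and let $H^*=\bigcup_jH_j^*$. These sets are not random. For $a\in\mathcal T$, define

$$U(a)=\{i\notin H:\lambda_i\ge a\},\qquad I(a)=\{i\notin H:\lambda_i=a\}.$$

**Lemma 5.3.** *There is an event $\mathcal E$ of probability at least $1-\varepsilon$ on which the following hold.*

1. *$H^*\subseteq H$ and $|H\setminus H^*|\le3mp\Delta\le D$.*
2. *$W(H^*\cap G_1)\ge tb$, and every row of $W$ outside $H^*$ is at most $b$.*
3. *Let $X$ be $S^*$ or one of the sets $U(a)$, $I(a)$, $S^*\cap I(a)$. If $|X\cap G_1|\le k$, then for every $\ell$,*
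$$\Big||X\cap G_\ell|-\frac{\gamma_\ell}\gamma|X\cap G_1|\Big|\le D,\qquad\text{and hence}\qquad\Big||X|-\frac{|X\cap G_1|}\gamma\Big|\le pD.$$

*Proof.* There are at most $T^m$ vectors $b$ with $b_j\in\{W_{ij}:i\in H_j^*\}$ for all $j$. For each such $b$ and each $a$, form the three sets in part 3 with $H^*$ in place of $H$. Truncate each to its first $\lceil2k/\gamma\rceil$ elements if it is larger. Together with $S^*$ and the sets $H_j^*$, this gives at most $m+1+3QT^m$ deterministic sets, each of size at most $3k/\gamma$.

Let $\mathcal E$ be the event that $\big||Y\cap G_\ell|-\gamma_\ell|Y|\big|\le\Delta$ for all these sets $Y$ and all $\ell$. By Hoeffding's inequality for sampling without replacement [8], each condition fails with probability at most $2e^{-2\Delta^2/|Y|}$. Thus $\Pr[\mathcal E]\ge1-\varepsilon$ by (5). Assume from now on that $\mathcal E$ holds.

The set $H_j^*\cap G_\ell$ is a prefix of $G_\ell$ in the observed order of attribute $j$, and its length is $\gamma_\ell T\pm\Delta$. Step 1 of the algorithm takes this prefix and at most $2\Delta+1$ further items. This proves part 1.

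By (5), $\gamma T-\Delta\ge t$. So the $t$ best reference items in attribute $j$ lie in $H_j^*$. This proves part 2, and it shows that the actual $b$ is among the vectors considered above.

For part 3, let $X^*\supseteq X$ be the corresponding deterministic set before truncation, so that $|X^*\setminus X|\le3mp\Delta$. If $X^*$ had been truncated, we would have $|X\cap G_1|\ge2k-4mp\Delta>k$. So it was not truncated, and $\big||X\cap G_\ell|-\gamma_\ell|X^*|\big|\le4mp\Delta$ for every $\ell$. Comparing group $\ell$ with group $1$ gives the claim. ∎

Write $h=W(H)$. On $\mathcal E$ we have $h\ge v\ge tb$. Moreover, every item outside $H$ has a type $a\in\mathcal T$, and its row of $W$ lies between $w^a$ and $w^a+b/L$.

#### 5.2.3 Every type can be identified or split

Call a type $a$ *abundant* if $|U(a)\cap G_1|\ge k$, and *scarce* otherwise. For $J\subseteq[m]$, let $a_J$ agree with $a$ on $J$ and be zero elsewhere. Say that $a$ *splits* if $a_J$ and $a-a_J$ are both abundant for some $J$. Otherwise call $a$ *rigid*. The algorithm can check all these properties.

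Any type below an abundant type is abundant. It follows that abundant types split, and that any type above a rigid type is rigid. In the disjoint setting, one of $a_J$ and $a-a_J$ equals $a$, so a type splits exactly when it is abundant.

**Lemma 5.4.** *On $\mathcal E$, for every rigid type $a$ the algorithm can compute a set $\widehat I(a)$ with $|\widehat I(a)\,\triangle\,I(a)|\le6pQD$.*

*Proof.* Fix $\ell\ge2$, and let $R$ be the support of $a$. For thresholds $\pi\in(\mathbb R\cup\{\infty\})^R$ and $J\subseteq R$, let

$$V_J(\pi)=\{i\in G_\ell\setminus H:\widehat W_{ij}\ge\pi_j\text{ for all }j\in J\}.$$

Call $\pi$ *consistent* if, for every $J\subseteq R$ such that $a_J$ is scarce,

$$\Big||V_J(\pi)|-\frac{\gamma_\ell}\gamma|U(a_J)\cap G_1|\Big|\le D.$$

Because $\phi_\ell$ is strictly increasing, some $\pi^*$ satisfies $V_J(\pi^*)=U(a_J)\cap G_\ell$ for all $J$. By Lemma 5.3, $\pi^*$ is consistent. The algorithm can therefore find a consistent vector by trying at most $(n+1)^{|R|}$ candidates.

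We claim that any two consistent vectors $\pi,\pi'$ satisfy $|V_R(\pi)\,\triangle\,V_R(\pi')|\le6D$. Let $J=\{j\in R:\pi_j\le\pi'_j\}$ and $J'=R\setminus J$. Then

$$V_J(\pi')\subseteq V_J(\pi),\qquad V_{J'}(\pi)\subseteq V_{J'}(\pi').$$

Since $a$ is rigid, $a_J$ or $a_{J'}$ is scarce. The two inclusions are symmetric, so assume that $a_J$ is scarce. By consistency and the first inclusion, $|V_J(\pi)\setminus V_J(\pi')|\le2D$. By the second inclusion, this set contains $V_R(\pi)\setminus V_R(\pi')$.

The type $a$ is itself scarce, so the sizes of $V_R(\pi)$ and $V_R(\pi')$ differ by at most $2D$. Hence $|V_R(\pi')\setminus V_R(\pi)|\le4D$, and the claim follows.

Let $\widehat U(a)$ be the union of $U(a)\cap G_1$ and the sets $V_R(\pi)$ found for $\ell=2,\dots,p$. Applying the claim with $\pi'=\pi^*$ gives $|\widehat U(a)\,\triangle\,U(a)|\le6pD$. Finally,

$$I(a)=U(a)\setminus\bigcup_{a'\ge a,\ a'\ne a}U(a'),$$

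and all types in this formula are rigid. Define $\widehat I(a)$ by the same formula with $\widehat U$ in place of $U$. At most $Q$ sets are involved, which gives the bound. ∎

**The procedure $\mathrm{Select}(z)$.** Start with $H$, and give type $a$ the budget $k_a=N_az_a$.

1. For each rigid $a$, take $\lfloor k_a\rfloor$ items of $\widehat I(a)$, or all of them if there are fewer.
2. For each $a$ that splits, take $\lfloor\min\{k_a,n_a\}\rfloor$ items of $I(a)\cap G_1$.
3. For each $a$ that splits, choose two abundant types $a',a''$. If $a$ is abundant, let $a'=a''=a$. Otherwise let $a'=a_J$ and $a''=a-a_J$ for a suitable $J$. Take $\lfloor(k_a-n_a)_+/2\rfloor$ items not yet selected from $U(a')\cap G_1$, and then the same number of items not yet selected from $U(a'')\cap G_1$.

For $z\in P$, the procedure requests at most $|H|+\sum_ak_a\le k$ items in total. An abundant type has at least $k$ reference items at or above it, so Step 3 never runs out. If the search in Lemma 5.4 fails, which can happen only outside $\mathcal E$, the procedure returns $H$. This is feasible because $|H|\le mT+2mp\Delta\le k$.

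**Lemma 5.5.** *On $\mathcal E$:*

1. *every $z\in P$ satisfies $W(\mathrm{Select}(z))\ge(1-\varepsilon)h+x(z)$;*
2. *some $s\in P$ satisfies $g(h+y(s))\ge(1-2\varepsilon)\mathrm{OPT}$.*

*Proof.* For part 1, we credit each type with a set of selected items outside $H$.

A rigid type $a$ is credited with those of its chosen items that truly lie in $I(a)$. Since $a$ is scarce, Lemma 5.3 gives $|I(a)|\ge N_a-pD$. With Lemma 5.4, at least $k_a-7pQD$ items are credited. Note that $k_a\ge N_af(z_a)$.

A type that splits is credited with its items from Steps 2 and 3. Each pair of items in Step 3 has utility at least $w^{a'}+w^{a''}$, which is at least $w^a$ and equals $2w^a$ in the disjoint setting. In the general setting,

$$\min\{k_a,n_a\}+\tfrac12(k_a-n_a)_+=N_af(z_a).$$

In the disjoint setting, the same identity holds without the factor $\frac12$. Allowing for rounding, the credited utility is at least $(N_af(z_a)-3)w^a$.

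No item is credited twice: in Steps 1 and 2 an item is credited only to its own type, and Step 3 uses new items. Summing over types and using $w^a\le b$ and (5),

$$W(\mathrm{Select}(z))\ge h+x(z)-7pQ^2D\,b\ge(1-\varepsilon)h+x(z).$$

For part 2, let $s_a=(1-2\varepsilon)|S^*\cap I(a)\cap G_1|/n_a$, with $s_a=0$ if $n_a=0$. By Lemma 5.3 and (5),

$$|H|+\sum_aN_as_a\le\varepsilon k+D+(1-2\varepsilon)(k+pD)\le k,$$

so $s\in P$. Similarly,

$$y(s)\ge(1-2\varepsilon)\Big(W(S^*\setminus H)-\big(\tfrac kL+pQD\big)b\Big)\ge(1-2\varepsilon)W(S^*\setminus H)-2\varepsilon h.$$

Thus $h+y(s)\ge(1-2\varepsilon)W(S^*)$, which proves part 2. ∎

#### 5.2.4 Completing the proof

Assume $\mathcal E$. We first bound the potential. For any $u\in P$ and $\theta\in(0,1]$,

$$\theta\,g(v+y(u^\theta))\le g(v+y(u))\le2g(h+x(u))\le\frac{2\,\mathrm{OPT}}{1-\varepsilon}.$$

The second inequality uses $f(r)\ge r/2$, and the third uses Lemma 5.5(1). Hence $\max_P\Phi\le3\,\mathrm{OPT}$.

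Let $z$ be the point found by the algorithm, and let $S=\mathrm{Select}(z)$. Take $s$ from Lemma 5.5(2), and put $\eta=1/L$ and $\zeta=z+\eta(s-z)\in P$. By the choice of $z$,

$$\frac{1-\eta}\eta\big(\Phi(\zeta)-\Phi(z)\big)\le3\varepsilon\,\mathrm{OPT}.$$

Since $f$ is nondecreasing and 1-Lipschitz, $x(\zeta)\le x(z)+(k/L)b\le x(z)+\varepsilon h$. So $W(S)\ge(1-2\varepsilon)(h+x(\zeta))$, which gives

$$g(h+x(\zeta))\le F(S)+3\varepsilon\,\mathrm{OPT}.$$

Substituting these bounds in Lemma 5.2, we obtain on $\mathcal E$

$$F(S)\ge(1-A-8\varepsilon)\,\mathrm{OPT}+(A-B)\,g(h)+B\,g(v).\tag{7}$$

**The probability mode.** Here $A=B=1-\rho_{\rm pr}$, so (7) proves part 1.

**The expectation mode.** Here $A-B=-\gamma B$, so the last two terms of (7) equal $B(g(v)-\gamma g(h))$. Let

$$Z=F(H^*\cap G_1)-\gamma F(H^*).$$

Each coordinate of $W(H^*\cap G_1)$ lies between $0$ and the same coordinate of $W(H^*)$, and its mean is $\gamma$ times that coordinate. Concavity of the $g_j$ gives $\mathbb E[Z]\ge0$. Also $Z\le F(H^*)\le\mathrm{OPT}$, since $|H^*|\le k$. Therefore $\mathbb E[Z\mathbf 1_{\mathcal E}]\ge-\varepsilon\,\mathrm{OPT}$.

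On $\mathcal E$, Lemma 5.3 gives $v\ge W(H^*\cap G_1)$ and $h\le W(H^*)+Db\le(1+\varepsilon)W(H^*)$. Hence $g(v)-\gamma g(h)\ge Z-\varepsilon\,\mathrm{OPT}$. Since $B\le1$ and $F\ge0$, taking expectations in (7) yields

$$\mathbb E[F(S)]\ge\Pr[\mathcal E]\,(1-A-9\varepsilon)\,\mathrm{OPT}-\varepsilon\,\mathrm{OPT}\ge(\rho_{\rm ex}-11\varepsilon)\,\mathrm{OPT}.$$

**Running time.** By (5), $Q\le n$. The search in Lemma 5.4 takes time $n^{O(m)}$ in general. It takes polynomial time in the disjoint setting, where $|R|\le1$.

It remains to maximize $\Phi$. On $P$, its integrand is nondecreasing in $\theta$ and is at most $g(v+kb)\le(1+k/t)g(v)$. Also $\Phi\ge g(v)\int_0^1\psi\ge g(v)/8$, because $\psi(r)\ge\frac12-r$. Replacing $\mu$ by polynomially many equal masses at its quantiles therefore approximates $\Phi$ uniformly within relative error $\varepsilon/(10L)$. The result is a finite sum of concave functions of $Q$ variables, which the ellipsoid method maximizes to the required accuracy in polynomial time. ∎

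**Remark 5.6 (Proportional representation).** In the disjoint setting, run the algorithm with budget $k-\lceil2mp\Delta\rceil$, and let $k_j=|S\cap C_j|$. By submodularity, the smaller budget costs only an $o(1)$ fraction of $\mathrm{OPT}$. Now output instead the $\lceil\gamma_\ell k_j+\Delta\rceil$ best items of each group $G_\ell$ in each attribute $j$.

Apply Hoeffding's inequality to the first $k$ prefixes of each of the $m$ latent orders. With probability $1-o(1)$, the new set $S'$ contains the $k_j$ best items of every $C_j$ and only $O(mp\Delta)$ others. On this event $F(S')\ge F(S)$ and $|S'\cap G_\ell|=\gamma_\ell|S'|\pm O(mp\,k^{2/3})$. Both optimal ratios are thus compatible with asymptotically proportional representation.

## 6 Limitations and conclusion

We have determined the fraction of the optimal latent utility that can be recovered in the model of [11] when the range of the utilities is unrestricted. An algorithm can always select the outstanding items of a biased group, but it cannot tell how much of the demand they have already met. Hedging against this uncertainty costs exactly a quarter of the optimum in the worst case. Overlap between categories raises the cost only when the reference group is small enough.

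Our constants are worst cases over the number of attributes, the concave functions, and the bias. The hard instances use capped linear $g_j$ and highly nonlinear bias functions. Better ratios may hold for multiplicative bias, or for particular objectives such as square roots. We did not optimize $k_0$, which is far larger than practical budgets, and we have not evaluated the algorithm empirically.

Two questions remain open for overlapping categories. The first is whether the same ratios can be reached with a budget and a running time polynomial in $m$. The second arises because our algorithm draws its imitations from the reference group and may overrepresent that group: what are the optimal ratios when proportional representation is required?
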